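\documentclass[oneside]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\gd}{gd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\bar{\mathsf{K}}}
\newcommand{\F}{\mathsf{F}}

\begin{document}

\title[Carath\'eodory number of sparse cones]
{Carath\'eodory numbers of sparse spectrahedral cones and their dual cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Sparse spectrahedral cone; Carath\'eodory number; chordal graph;
Gram dimension; graph minor}
\subjclass[2020]{90C25; 52A20; 05C50; 05C83}

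\begin{abstract}
We study the cone of positive semidefinite matrices whose sparsity pattern
is an arbitrary graph on $n$ vertices. Its Carath\'eodory number is shown to
equal $n$ if and only if the graph is chordal, and to be at least
$(n^2/12)^{1/3}$ for every graph. This bound comes from a selfdual
homogeneous face generated by rank one matrices, and its exponent is optimal
among faces generated by rank one matrices. For the dual cone, the least
Carath\'eodory number over all graphs on $n$ vertices is shown to be
$\Theta(n^{2/3})$. This order is attained by line graphs of incidence graphs
of projective planes.
\end{abstract}

\maketitle

\section{Introduction}

A sparse spectrahedral cone of order $n$ consists of the real positive
definite matrices of order $n$ that vanish at the nonedges of a given graph
$G$. Its dual cone consists of the partial matrices, specified on the
diagonal and at the edges of $G$, that have positive semidefinite
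completions. The Carath\'eodory number of a closed pointed convex cone is
the least $k$ such that each of its points is a sum of at most $k$ points on
extreme rays. We write $\kappa(G)$ and $\kappa^*(G)$ for the Carath\'eodory
numbers of, respectively, the closure and the dual cone of the sparse
spectrahedral cone described by $G$. Both are at most $n$. In this paper, we
ask when this bound is attained and by how much it can fail.

For a homogeneous convex cone, G\"uler and Tun\c{c}el \cite{GT98} bounded
the Carath\'eodory number by the rank, and Chua \cite{Chua25} characterized
the cones for which the two agree. Chua \cite[\S5.2]{Chua25} also proved
that every homogeneous sparse spectrahedral cone has $\kappa(G)=n$, and that
such a cone has $\kappa^*(G)=n$ exactly when it is a direct sum of positive
definite cones. The first of these facts was used there to reprove Ishi's
theorem \cite{Ishi13} that the homogeneous cones arise precisely from the
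graphs with no induced path or cycle on four vertices. The equality
$\kappa(G)=n$ extends to all chordal graphs, because their cones are
generated by rank one matrices; see Agler, Helton, McCullough and Rodman
\cite{AHMR88} and Hildebrand \cite{Hil16}. Our first contribution is that it
extends no further: $\kappa(G)=n$ if and only if $G$ is chordal. It is known
from \cite{AHMR88} that every other graph gives extreme rays of higher rank.
What has to be shown is that these rays shorten the decomposition of
\emph{every} positive definite matrix in the cone.

Our main contribution concerns how small the two numbers can be. The results
above bound $\kappa(G)$ from below by the size of any induced chordal
subgraph. Since chordal graphs are perfect, this size is only $O(\log^2 n)$
for the Ramsey graphs of Erd\H{o}s \cite{Erd47}. The number $\kappa^*(G)$ is
at least the independence number of $G$, and also at least the Gram
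dimension of Laurent and Varvitsiotis \cite{LV14}. The larger of these two
is of order $\sqrt n$ in the worst case. We know of no better general bounds
in the literature. We prove that
\[
\min_{|V(G)|=n}\kappa(G)\ \geq\ \left(\frac{n^2}{12}\right)^{1/3}
\qquad\text{and}\qquad
\min_{|V(G)|=n}\kappa^*(G)\ =\ \Theta(n^{2/3}).
\]

The first bound is obtained by finding, for every graph, a face that is a
direct sum of positive semidefinite cones and is generated by rank one
matrices. Thus, although homogeneous sparsity patterns are rare, every
pattern has a selfdual homogeneous face of rank at least $(n^2/12)^{1/3}$.
We show that faces generated by rank one matrices cannot give a larger
exponent. We do not determine whether the exponent is optimal for
$\kappa(G)$ itself. For the dual cone, the lower and upper bounds match up
to a constant factor. The lower bound rests on the construction of a dense
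graph minor, and the upper bound on finite projective planes.

\subsection{Organization}

Section~\ref{sec:faces} recalls the facial structure of the closures and
expresses $\kappa^*(G)$ through Gram dimensions. In
Section~\ref{sec:primal}, we characterize the graphs with $\kappa(G)=n$
(Theorem~\ref{thm:chordal}) and then construct the selfdual homogeneous
faces (Theorem~\ref{thm:primal}). In Section~\ref{sec:dual}, we give dual
cones with small Carath\'eodory numbers and prove the matching lower bound
(Theorem~\ref{thm:dual}).

\subsection{Notations and conventions}

We follow the notation of \cite{Chua25} for cones. The space of real
symmetric matrices of order $n$ is $\Sym^n$, with the trace inner product,
and its positive semidefinite and positive definite cones are $\Sym^n_+$ and
$\Sym^n_{++}$. The standard unit vectors are $e_1,e_2,\dotsc$. Graphs are
finite, simple and undirected. For a graph $G=(V,E)$ with
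$V=\{1,\dotsc,n\}$, we set
\[
\V(G):=\{X\in\Sym^n \mid X_{ij}=0\text{ if }i\neq j\text{ and }
\{i,j\}\notin E\},
\]
\[
\K(G):=\Sym^n_+\cap\V(G),\qquad \K^*(G):=\proj_{\V(G)}\Sym^n_+,
\]
where $\proj_{\V(G)}$ is the orthogonal projection. These two closed cones
are dual to each other in $\V(G)$. A nonzero matrix on an extreme ray is
called \emph{extreme}. For a point $X$ of a closed pointed convex cone $\K$,
the least number of extreme matrices with sum $X$ is $\kappa_{\K}(X)$.

The subgraph induced by $A\subseteq V$ is $G[A]$. We call $A$ connected when
$G[A]$ is connected, and the components of $A$ are the vertex sets of the
components of $G[A]$. The set $N[A]$ consists of $A$ and all neighbours of
its vertices. The cycle on $1,\dotsc,l$ is $C_l$, and its vertices are read
modulo $l$.

\section{Facial structure of sparse spectrahedral cones}
\label{sec:faces}

\subsection{Faces of the closures}

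Since $\K(G)$ is a linear slice of $\Sym^n_+$, its faces are the sets
\[
\F(\mathbb{U}):=\{X\in\K(G)\mid \range X\subseteq\mathbb{U}\},
\]
where $\mathbb{U}$ is a subspace of $\R^n$, and the smallest face containing
$X$ is $\F(\range X)$; see \cite[\S3]{Chua25}. Every decomposition of a
point of a face takes place inside that face. Hence the Carath\'eodory
number of a face is at most $\kappa(G)$.

If $X\neq0$, we may take an extreme matrix in $\F(\range X)$ and subtract
from $X$ the largest multiple of it that leaves a positive semidefinite
matrix. This lowers the rank, so induction gives the known bound
\begin{equation}\label{eq:rank}
\kappa_{\K(G)}(X)\leq\rank X;
\end{equation}
see \cite[\S3.2]{Hil16} and \cite[Theorem~4]{IL17}. A face is \emph{rank one
generated} if all its extreme matrices have rank one. On such a face,
\eqref{eq:rank} is an equality because rank is subadditive. The whole cone
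$\K(G)$ is rank one generated if and only if $G$ is chordal, that is, has no
induced cycle of length at least four \cite{AHMR88}.

\subsection{Extreme rays of the dual cones}

A \emph{completion} of $Y\in\K^*(G)$ is a matrix in $\Sym^n_+$ that projects
onto $Y$. The \emph{Gram dimension} $\gd(G)$ is the least $k$ such that
every $Y\in\K^*(G)$ has a completion of rank at most $k$. We use two known
facts about it. First, $\gd(H)\leq\gd(G)$ whenever $H$ is a minor of $G$
\cite[\S2.1]{LV14}. Second, the rank bound of Barvinok \cite{Bar95} and
Pataki \cite{Pat98} gives
\begin{equation}\label{eq:pataki}
\tfrac12\gd(G)\bigl(\gd(G)+1\bigr)\leq |V|+|E|;
\end{equation}
see \cite[\S1]{LV14}.

The projection of a rank one matrix need not be extreme, so $\kappa^*(G)$
can exceed $\gd(G)$. The two are related as follows.

\begin{proposition}\label{prop:formula}
For every graph $G=(V,E)$,
\[
\kappa^*(G)=\max_{A\subseteq V}\ \sum_{C\text{ component of }A}\gd(G[C]).
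\]
\end{proposition}

\begin{proof}
We write $\pi(u):=\proj_{\V(G)}(uu^\top)$. These matrices generate
$\K^*(G)$, so every extreme matrix has this form. If the support of $u$ is
not connected, then $\pi(u)$ splits into a sum over its components and is
not extreme. Suppose that the support is nonempty and connected, and that
$\pi(u)=\sum_a\pi(w_a)$. The diagonal entries show that each $w_a$ vanishes
outside the support of $u$. At an edge inside the support, the corresponding
principal submatrix of order two has rank one, so $w_a$ is proportional to
$u$ on that edge. By connectedness, $w_a\in\R u$. Thus $\pi(u)$ is extreme
exactly when the support of $u$ is nonempty and connected.

Given $A\subseteq V$, choose for each component $C$ a matrix
$Y_C\in\K^*(G[C])$ with no completion of rank below $\gd(G[C])$. Let $Y$
have these diagonal blocks and zeros elsewhere. In a decomposition of $Y$
into extreme matrices $\pi(u)$, each support lies in one component $C$. The
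matrices $uu^\top$ belonging to $C$ sum to a completion of $Y_C$, so there
are at least $\gd(G[C])$ of them. This proves the lower bound.

Conversely, let $Y\in\K^*(G)$ and $A=\{i\mid Y_{ii}>0\}$. Then $Y$ vanishes
outside the diagonal blocks $Y_C$ indexed by the components of $A$. Each
$Y_C$ has a completion $PP^\top$, where $P$ has $\gd(G[C])$ columns and no
zero row. After multiplying $P$ on the right by a generic orthogonal matrix,
we may assume that it has no zero entry. Its columns then decompose $Y_C$
into $\gd(G[C])$ extreme matrices.
\end{proof}

\begin{corollary}\label{cor:dual}
Let $G$ be a graph on $n$ vertices.
\begin{enumerate}[label=(\roman*)]
\item For every vertex set $A$, we have
$\kappa^*(G)\geq\sum_C\kappa^*(G[C])$, where $C$ ranges over the components
of $A$.
\item For every nonempty minor $H$ of $G$, we have
$\kappa^*(G)\geq |E(H)|/|V(H)|$.
\item We have $\kappa^*(G)\leq n$, with equality if and only if every
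component of $G$ is complete.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Proposition~\ref{prop:formula} to the union of maximizing
sets for the graphs $G[C]$.

For (ii), a sum of $k$ extreme matrices has a completion of rank at most
$k$, so $\kappa^*(G)\geq\gd(G)\geq\gd(H)$. The cone $\K^*(H)$ has dimension
$|V(H)|+|E(H)|$ and is a polynomial image of $\R^{|V(H)|\times\gd(H)}$.
Hence $|V(H)|\gd(H)\geq|E(H)|$.

For (iii), a complete graph on $k$ vertices has Gram dimension $k$. Any
other graph on $k$ vertices has smaller Gram dimension, since an unspecified
entry of a positive definite completion can be increased until the
completion becomes singular. Now apply Proposition~\ref{prop:formula}.
\end{proof}

\section{Carath\'eodory numbers of sparse spectrahedral cones}
\label{sec:primal}

In the proof of \eqref{eq:rank}, each extreme matrix lowers the rank by at
least one. To improve on this bound, we look for an extreme matrix that
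lowers it by two. We shall find one on any induced cycle of length at least
four, apart from an exceptional case that can be treated directly.

\subsection{Extreme matrices supported on a cycle}
\label{sec:cycle}

Throughout this subsection, $l\geq4$. Extreme matrices of rank $l-2$ in
$\K(C_l)$ go back to \cite{AHMR88}. We include a proof of the criterion that
we need.

\begin{proposition}\label{prop:extreme}
If $Y\in\K(C_l)$ has rank $l-2$ and $Y_{j,j+1}\neq0$ for all $j$, then $Y$
is extreme.
\end{proposition}

\begin{proof}
Let $p_1,\dotsc,p_l\in\R^2$ be the rows of a matrix whose columns form a
basis of $\ker Y$. A vector of $\ker Y$ that vanishes at two consecutive
vertices vanishes at the next one, and hence everywhere. So $p_j$ and
$p_{j+1}$ are independent, and the linear relation among
$p_{j-1},p_j,p_{j+1}$ is unique up to scale. For $Y'\in\F(\range Y)$, the
$j$-th row of $Y'$ gives such a relation. It is therefore $\lambda_j$ times
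the $j$-th row of $Y$, for some $\lambda_j\in\R$. Symmetry gives
$\lambda_j=\lambda_{j+1}$ for all $j$, so $Y'$ is a multiple of $Y$.
\end{proof}

We now build a family of such matrices. For $1\leq j\leq l-1$, let
$b_j\in\R^l$ have support exactly $\{j,j+1\}$. After multiplying these
vectors by nonzero scalars, we may assume that
\begin{equation}\label{eq:normal}
b_l:=b_1+\dotsb+b_{l-1}\quad\text{has support exactly }\{1,l\}.
\end{equation}
Let $\Delta$ be the standard simplex in $\R^{l-1}$. We put
$\tau(w):=(\sum_j w_j^{-1})^{-1}$ on its relative interior and $\tau(w):=0$
on its relative boundary. This function is continuous, because
$0\leq\tau(w)\leq\min_jw_j$. We define
\begin{equation}\label{eq:family}
Y(w):=\sum_{j=1}^{l-1}w_jb_jb_j^\top-\tau(w)b_lb_l^\top
=B\bigl(\Diag(w)-\tau(w)\mathbf{1}\mathbf{1}^\top\bigr)B^\top,
\end{equation}
where $B$ has the independent columns $b_1,\dotsc,b_{l-1}$ and $\mathbf{1}$
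is the vector of ones. (Matrices like the middle factor also represent the
first derivative cone of the orthant; see \cite{San13}.) When $w$ is
positive, the Cauchy--Schwarz inequality shows that the middle factor is
positive semidefinite with a one-dimensional kernel. Each entry
$Y(w)_{j,j+1}$ comes from a single term of the sum and is nonzero. By
Proposition~\ref{prop:extreme}, $Y(w)$ is extreme for every $w$ in the
relative interior of $\Delta$.

\begin{proposition}\label{prop:diagonal}
Every positive definite diagonal matrix of order $l$ is a sum of at most
three extreme matrices of $\K(C_l)$.
\end{proposition}

\begin{proof}
Congruence by a positive definite diagonal matrix is an automorphism of
$\K(C_l)$, so it suffices to treat the identity $I_l$. Put
$\gamma=2\cos(\pi/l)$.

If $l$ is even, let $A$ be the adjacency matrix of $C_l$ with the sign of
one edge reversed. Its eigenvalues are $2\cos((2j+1)\pi/l)$ for $0\leq j<l$.
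The largest and smallest are $\pm\gamma$, each of multiplicity two. So
$\gamma I_l+A$ and $\gamma I_l-A$ are extreme, and their sum is
$2\gamma I_l$.

If $l$ is odd, let $A$ be the ordinary adjacency matrix. Its smallest
eigenvalue is $-\gamma$, of multiplicity two, so $\gamma I_l+A$ is extreme.
Taking $b_j=e_j-e_{j+1}$ for $j<l$ gives
$2I_l-A=\sum_{j=1}^lb_jb_j^\top$. This is a positive combination of the
extreme matrices $b_lb_l^\top$ and $Y(w)$, with $w$ the barycentre of
$\Delta$. Finally, $(\gamma I_l+A)+(2I_l-A)=(\gamma+2)I_l$.
\end{proof}

The next proof uses the classical principle that an eigenvector which
changes sign along a loop forces a multiple eigenvalue; see
\cite{LH75,Lax82}.

\begin{proposition}\label{prop:double}
If $\Gamma\in\Sym^l_{++}$ is not diagonal, then $\K(C_l)$ has an extreme
matrix $Y$ for which the largest eigenvalue of $\Gamma^{1/2}Y\Gamma^{1/2}$
has multiplicity at least two.
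\end{proposition}

\begin{proof}
We suppose that there is no such matrix, and write
$[x,y]:=x^\top\Gamma y$. We first show that for any vectors
$b_j\in\R e_j+\R e_{j+1}$, $1\leq j\leq l-1$, there are signs
$\epsilon_j\in\{\pm1\}$ with
\begin{equation}\label{eq:signs}
\epsilon_j\epsilon_k[b_j,b_k]\geq0\qquad(1\leq j,k\leq l-1).
\end{equation}
This property is unaffected by nonzero rescalings of the vectors. It also
passes to limits, as there are finitely many choices of signs. We may thus
assume that $b_j$ has support $\{j,j+1\}$ and that \eqref{eq:normal} holds.

Put $c_j=\Gamma^{1/2}b_j$ and $Z(w)=\Gamma^{1/2}Y(w)\Gamma^{1/2}$, with
$Y(w)$ as in \eqref{eq:family}. Let $\Delta'$ be the set of $w\in\Delta$ at
which the largest eigenvalue of $Z(w)$ is simple. By our supposition,
$\Delta'$ contains the relative interior of $\Delta$. It is therefore
star-shaped about the barycentre, and hence contractible. The eigenspaces of
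the largest eigenvalue form a line bundle over $\Delta'$, which must be
trivial. So there is a continuous choice of a unit eigenvector $x(w)$ for
this eigenvalue on $\Delta'$. At the $j$-th vertex of $\Delta$ we have
$Z(w)=c_jc_j^\top$, and we define $\epsilon_j$ by
$x(w)=\epsilon_jc_j/\lVert c_j\rVert$.

Let $j\neq k$ with $[b_j,b_k]\neq0$, and let $\sigma$ be the sign of
$[b_j,b_k]$. Since $l\geq4$, the edge joining the $j$-th and $k$-th vertices
of $\Delta$ lies in its relative boundary. On this edge,
$Z(w)=w_jc_jc_j^\top+w_kc_kc_k^\top$. For $w_j,w_k>0$, the Gram matrix of
$\sqrt{w_j}\,c_j$ and $\sigma\sqrt{w_k}\,c_k$ has positive entries. By the
Perron--Frobenius theorem, the largest eigenvalue of $Z(w)$ is simple and
has an eigenvector in the pointed cone $\R_+c_j+\R_+\sigma c_k$. The same
holds at both ends of the edge. By continuity, $x(w)$ stays in this cone
along the whole edge, or stays in its negative. Hence
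$\epsilon_k=\sigma\epsilon_j$, which proves \eqref{eq:signs}.

It follows from \eqref{eq:signs} that
\begin{equation}\label{eq:product}
[b_1,b_2][b_2,b_3]\dotsm[b_{k-1},b_k][b_k,b_1]\geq0
\qquad(3\leq k\leq l-1).
\end{equation}
The same argument applies after any rotation of the labels of the cycle. Let
$h$ be the least positive integer with $\Gamma_{i,i+h}\neq0$ for some $i$.
Since $\Gamma$ is not diagonal, $h\leq l/2$.
\begin{enumerate}[label=(\roman*)]
\item If $h=1$, we rotate the labels so that $\Gamma_{23}\neq0$. Take
$b_1=e_2$ and $b_3=e_3$, and choose $b_2\in\R e_2+\R e_3$ with
$[b_2,e_2]=1$ and $[b_2,e_3]=-\Gamma_{23}$. For $k=3$, the product in
\eqref{eq:product} is $-\Gamma_{23}^2<0$.

\item If $h\geq2$, we rotate the labels so that $\Gamma_{1,h+1}\neq0$. Up to
symmetry, this is the only nonzero off-diagonal entry with both indices in
$\{1,\dotsc,h+1\}$. We have $3\leq h+1\leq l-1$, and take
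\[
b_1=e_1+\lambda e_2,\qquad b_j=e_j+e_{j+1}\quad(2\leq j\leq h),\qquad
b_{h+1}=e_{h+1}.
\]
Then $[b_j,b_{j+1}]=\Gamma_{j+1,j+1}>0$ for $2\leq j\leq h$, while
\[
[b_{h+1},b_1]=\Gamma_{1,h+1}\quad\text{and}\quad
[b_1,b_2]=[e_1,b_2]+\lambda\Gamma_{22}.
\]
A suitable $\lambda$ makes the product in \eqref{eq:product} negative for
$k=h+1$.
\end{enumerate}
Both cases contradict \eqref{eq:product}.
\end{proof}

\subsection{A characterization for matching order and Carath\'eodory number}

The last two propositions cover complementary cases, and we now combine
them.

\begin{theorem}\label{thm:chordal}
A graph $G$ on $n$ vertices satisfies $\kappa(G)=n$ if and only if it is
chordal.
\end{theorem}

\begin{proof}
If $G$ is chordal, then $\K(G)$ is rank one generated and contains $I_n$, so
$\kappa(G)=n$.

Otherwise, we label the vertices so that $1,\dotsc,l$ induce $C_l$ with
$l\geq4$. Padding with zeros identifies $\K(C_l)$ with a face of $\K(G)$. We
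must show that $\kappa_{\K(G)}(X)\leq n-1$ for every $X\in\K(G)$, and by
\eqref{eq:rank} we may assume that $X$ is positive definite. Let $\Gamma$ be
the leading principal submatrix of $X^{-1}$ of order $l$. For $Y\in\K(C_l)$,
the matrices $X^{-1/2}YX^{-1/2}$ and $\Gamma^{1/2}Y\Gamma^{1/2}$ have the
same nonzero eigenvalues, with the same multiplicities.

If $\Gamma$ is not diagonal, take $Y$ from Proposition~\ref{prop:double},
scaled so that the largest eigenvalue is $1$. Then $X-Y$ belongs to $\K(G)$
and has rank at most $n-2$. By \eqref{eq:rank},
$\kappa_{\K(G)}(X)\leq1+(n-2)$.

If $\Gamma$ is diagonal, take $Y=\Gamma^{-1}$. Then $X-Y$ belongs to $\K(G)$
and has rank $n-l$. By Proposition~\ref{prop:diagonal} and \eqref{eq:rank},
$\kappa_{\K(G)}(X)\leq3+(n-l)\leq n-1$.
\end{proof}

The loss can be proportional to $n$. For instance, the cone of a disjoint
union of $4$-cycles is a direct sum of copies of $\K(C_4)$, so this graph
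has $\kappa(G)\leq3n/4$.

\subsection{A lower bound from selfdual homogeneous faces}

Induced subgraphs give the faces $\F(\mathbb{U})$ in which $\mathbb{U}$ is a
coordinate subspace. Homogeneous faces of much larger rank can be guaranteed
by using generic subspaces supported on cliques.

Let $Q_1$ be a maximum clique of $G$, let $Q_2$ be a maximum clique of the
graph left after deleting $Q_1$, and continue until no vertex remains. We
write $s_p=|Q_p|$, so that $s_1\geq s_2\geq\dotsb$ and $\sum_ps_p=n$.

\begin{proposition}\label{prop:face}
For each clique $Q_p$ in this sequence, $\K(G)$ has a rank one generated
face that is linearly isomorphic to the direct sum of $p$ copies of
$\Sym^d_+$, where $d=\lfloor\sqrt{s_p}\rfloor$.
\end{proposition}

\begin{proof}
For $a<b\leq p$, the nonedges between $Q_a$ and $Q_b$ contain a matching
that covers $Q_b$. Indeed, if they did not, Hall's theorem would give a set
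$S\subseteq Q_b$ such that the set $S'$ of vertices of $Q_a$ having a
nonneighbour in $S$ is smaller than $S$. Then $(Q_a\setminus S')\cup S$
would be a larger clique than $Q_a$ in the graph from which $Q_a$ was
chosen. This matching has $s_b\geq d^2$ members.

We assign a vector $u_i\in\R^d$ to each $i\in Q_1\cup\dotsb\cup Q_p$ so that
\begin{enumerate}[label=(\roman*)]
\item for each $a\leq p$, the vectors $u_i$ with $i\in Q_a$ span $\R^d$; and
\item for each $a<b\leq p$, the matrices $u_iu_j^\top$, over nonadjacent
$i\in Q_a$ and $j\in Q_b$, span $\R^{d\times d}$.
\end{enumerate}
Each individual requirement defines a nonempty Zariski open set of
assignments. For (ii), nonemptiness follows by placing the $d^2$ ordered
pairs of standard unit vectors on $d^2$ members of the matching. Hence all
the requirements can be met at once.

Let $U_a\in\R^{n\times d}$ have the rows $u_i^\top$ for $i\in Q_a$ and zero
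rows elsewhere. By (i), $U=(U_1\ \cdots\ U_p)$ has independent columns. The
face $\F(\range U)$ consists of the matrices $UZU^\top\in\V(G)$ with
$Z\in\Sym^{pd}_+$. We partition $Z$ into blocks $Z_{ab}$ of order $d$. For
$i\in Q_a$ and $j\in Q_b$, the $(i,j)$-th entry of $UZU^\top$ is
$u_i^\top Z_{ab}u_j$. The sparsity pattern imposes no condition on $Z_{aa}$,
because $Q_a$ is a clique. By (ii), it forces $Z_{ab}=0$ for $a\neq b$. So
the face is the image of the block diagonal matrices in $\Sym^{pd}_+$ under
the injective, rank preserving map $Z\mapsto UZU^\top$.
\end{proof}

\begin{theorem}\label{thm:primal}
For every graph $G$ on $n$ vertices, $\K(G)$ has a rank one generated face
whose relative interior is a selfdual homogeneous convex cone of rank at
least $(n^2/12)^{1/3}$. In particular,
\[
\kappa(G)\geq(n^2/12)^{1/3}.
\]
On the other hand, for every $n$, there is a graph $G$ on $n$ vertices such
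that every rank one generated face of $\K(G)$ has Carath\'eodory number at
most $3n^{2/3}+1$.
\end{theorem}

\begin{proof}
The face in Proposition~\ref{prop:face} has a selfdual homogeneous relative
interior, and its rank and Carath\'eodory number are both
$p\lfloor\sqrt{s_p}\rfloor$. The clique $Q_1$ also gives a rank one
generated face isomorphic to $\Sym^{s_1}_+$. Let $r$ be the largest of the
ranks of these faces. Every positive integer $s$ satisfies
$s\leq3\lfloor\sqrt s\rfloor^2$, so $s_p\leq\min\{r,3r^2/p^2\}$ for all $p$.
Therefore
\[
n=\sum_ps_p\leq\int_0^\infty\min\left\{r,\frac{3r^2}{x^2}\right\}dx
=\sqrt{12}\,r^{3/2},
\]
which proves the first statement.

For the second, let $G$ be the complete multipartite graph with
$m=\lceil n^{2/3}\rceil$ parts whose sizes differ by at most one. Its
cliques have at most $m$ vertices, and its number $M$ of nonedges satisfies
$2M\leq n^{4/3}$. Let $\F$ be a rank one generated face, and let $\rho$ be
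the rank of a matrix $X$ in its relative interior. Then $\rho$ is the
Carath\'eodory number of $\F$.

The linear span of $\F$ consists of all matrices of $\V(G)$ with range in
$\range X$, so $\dim\F\geq\rho(\rho+1)/2-M$. At the same time, each matrix
in $\F$ is a sum of $\rho$ matrices $uu^\top$, with each $u$ supported on a
clique. So $\F$ is covered by finitely many polynomial images of
$\R^{\rho m}$, and $\dim\F\leq\rho m$. It follows that
$\rho^2-(2m-1)\rho\leq2M$, whence
$\rho\leq2m-1+\sqrt{2M}\leq3n^{2/3}+1$.
\end{proof}

\section{Carath\'eodory numbers of dual cones}
\label{sec:dual}

\subsection{Dual cones with small Carath\'eodory numbers}

By Proposition~\ref{prop:formula}, a small value of $\kappa^*(G)$ requires
control of all the components of an induced subgraph together. In a line
graph, distinct components use disjoint sets of vertices of the underlying
graph, which provides this control.

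\begin{proposition}\label{prop:line}
Let $H$ be a graph on $m$ vertices with at least one edge and with no cycle
of length three or four. Then its line graph $G$ satisfies
$\kappa^*(G)\leq m-1$.
\end{proposition}

\begin{proof}
The components of a nonempty induced subgraph of $G$ are the line graphs
$G_i$ of pairwise vertex-disjoint subgraphs $H_i$ of $H$. Let $H_i$ have
$m_i$ vertices. The vertices of $G_i$ correspond to the adjacent pairs of
vertices of $H_i$, and the edges of $G_i$ correspond to the paths of length
two in $H_i$. By the hypothesis, the two ends of such a path are nonadjacent
and determine the path. Thus
\[
|V(G_i)|+|E(G_i)|\leq\tfrac12m_i(m_i-1),
\]
and \eqref{eq:pataki} gives $\gd(G_i)\leq m_i-1$. Since $\sum_im_i\leq m$,
the result follows from Proposition~\ref{prop:formula}.
\end{proof}

For a prime power $s$, the point--line incidence graph of the projective
plane over the field with $s$ elements satisfies this hypothesis. It has
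$2(s^2+s+1)$ vertices and $n=(s+1)(s^2+s+1)$ edges. Its line graph $G_s$
therefore has $n$ vertices and
\begin{equation}\label{eq:plane}
\kappa^*(G_s)<2(s^2+s+1)\leq2n^{2/3}.
\end{equation}

\subsection{A sufficient condition for a dense minor}

We shall show that \eqref{eq:plane} is optimal up to a constant factor. For
a vertex set $A$, we put
\[
\varphi(A):=\sum_{C\text{ component of }A}|C|^{2/3}.
\]
Corollary~\ref{cor:dual}(i) will reduce the problem to graphs $G=(V,E)$ on
$n$ vertices with
\begin{equation}\label{eq:critical}
\varphi(A)\leq n^{2/3}\qquad\text{for all }A\subseteq V.
\end{equation}
In this subsection, we find a dense minor in every sufficiently large graph
with this property. We write $q:=n^{1/3}$ throughout.

The plan is to select connected sets with large neighbourhoods, and then
further connected sets that meet many of these neighbourhoods. This plan,
and the deletion of poorly expanding sets in the next proof, come from the
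work of Plotkin, Rao and Smith \cite{PRS94}, Krivelevich and Sudakov
\cite{KS09}, and Krivelevich and Nenadov \cite{KN21,KN25}. The expander
theorems in \cite{KS09,KN21,KN25} assume a uniform factor of vertex
expansion, or edge expansion comparable to the maximum degree. Here the
degrees are unrestricted and the expansion factor decays with the size of
the set, so we give a direct construction.

\begin{proposition}\label{prop:core}
Suppose that $G$ satisfies \eqref{eq:critical}, and let $W\subseteq V$ have
at least $\delta n$ vertices, where $0<\delta\leq1$. Then there is a
nonempty set $U\subseteq W$ such that
\begin{equation}\label{eq:expand}
|N[A]\cap U|\geq\delta q\,\varphi(A)\qquad\text{for all }A\subseteq U.
\end{equation}
Moreover, for each integer $j\geq0$, every ball of radius $j$ in $G[U]$ has
at least $\delta^3n^{1-(2/3)^j}$ vertices.
\end{proposition}

\begin{proof}
We start with $U=W$. As long as some $A\subseteq U$ violates
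\eqref{eq:expand}, we record $A$ and delete $N[A]$ from $U$. The recorded
sets are pairwise disjoint and have no edges between them. By
\eqref{eq:critical}, their values of $\varphi$ sum to at most $q^2$. So
fewer than $\delta q^3=\delta n$ vertices are deleted, and the final set $U$
is nonempty.

Let $\beta_j$ be the size of the ball of radius $j$ about a fixed vertex of
$G[U]$. Balls are connected, so \eqref{eq:expand} gives
$\beta_{j+1}\geq\delta n^{1/3}\beta_j^{2/3}$. The last statement follows by
induction from $\beta_0=1\geq\delta^3$.
\end{proof}

The next proof grows a connected set together with an independent set, in
the manner of Duchet and Meyniel \cite{DM82}.

\begin{proposition}\label{prop:connected}
Suppose that $G$ satisfies \eqref{eq:critical} and that $q\geq2$. Then every
$W\subseteq V$ with $|W|\geq n/2$ contains a connected set $B$ with
$|B|\leq q$ and $|N[B]\cap W|\geq q^2/8$.
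\end{proposition}

\begin{proof}
Take $U$ from Proposition~\ref{prop:core} with $\delta=1/2$, and start with
$B=J=\{v\}$ for some $v\in U$. While $|B|+2\leq q$ and some vertex is at
distance exactly two from $B$ in $G[U]$, add this vertex to both $J$ and
$B$, and add an intermediate vertex to $B$. Throughout, $B$ is connected,
$J\subseteq B$ is independent, and $|B|=2|J|-1$.

If the process stops with $|B|+2>q$, then $\varphi(J)=|J|\geq q/4$, and
\eqref{eq:expand} gives $|N[J]\cap U|\geq q^2/8$. Otherwise $N[B]\cap U$ is a
component of $U$. It then contains balls of every radius, so it has at least
$n/8\geq q^2/8$ vertices.
\end{proof}

\begin{proposition}\label{prop:minor}
There is an absolute constant $n_0$ such that every graph on $n\geq n_0$
vertices that satisfies \eqref{eq:critical} has a nonempty minor $H$ with
\[
|E(H)|\geq2^{-21}n^{2/3}|V(H)|.
\]
\end{proposition}

\begin{proof}
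We set
\[
D=\lfloor q/64\rfloor,\qquad t=\lceil q^2/8\rceil,\qquad
\ell=\lceil\log_{3/2}\log_2n\rceil,
\]
so that $n^{(2/3)^\ell}\leq2$. We choose $n_0$ such that, for all
$n\geq n_0$,
\begin{equation}\label{eq:large}
D\geq q/128,\qquad t\leq q^2/4,\qquad \ell q^2<2^{-42}n^{19/27}.
\end{equation}
This is possible because $19/27>2/3$.

\emph{The first family of connected sets.}
We successively choose pairwise disjoint connected sets $B_1,B_2,\dotsc$ of
size at most $q$, together with sets $T_a\subseteq N[B_a]$ of size $t$. We
call $a$ a \emph{label} of the vertex $v$ if $v\in T_a$. No vertex will
receive more than $D$ labels, and a vertex with $D$ labels is called
\emph{saturated}.

After $p$ steps, counting labels gives $pt\leq nD$. Hence
\begin{equation}\label{eq:first}
p\leq q^2/8\qquad\text{and}\qquad|B_1\cup\dotsb\cup B_p|\leq n/8.
\end{equation}
If fewer than $n/4$ vertices are saturated, then at least $n/2$ vertices are
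unsaturated and lie outside all the sets $B_a$.
Proposition~\ref{prop:connected} then provides $B_{p+1}$ and $T_{p+1}$ among
these vertices. By \eqref{eq:first} the process terminates, and it does so
with at least $n/4$ saturated vertices.

From now on, $p$ is the final number of steps, and $S$ is the set of
saturated vertices outside $B_1\cup\dotsb\cup B_p$. We have $|S|\geq n/8$. A
vertex of $S$ with label $a$ has a neighbour in $B_a$. Since each label
occurs at exactly $t$ vertices, for any set $L$ of labels and any
$\theta>0$,
\begin{equation}\label{eq:count}
\bigl|\{v\mid v\text{ has more than }\theta D\text{ labels in }L\}\bigr|
\leq\frac{|L|\,t}{\theta D}.
\end{equation}

\emph{The second family of connected sets.}
We claim that every $W\subseteq S$ with $|W|\geq n/16$ contains a connected
set $B'$ for which some set $L$ of labels occurring on $B'$ satisfies
\begin{equation}\label{eq:second}
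|L|\geq2^{-20}q^2\qquad\text{and}\qquad|L|\geq D|B'|/20.
\end{equation}
Proposition~\ref{prop:core}, with $\delta=2^{-4}$ and $j=\ell$, gives a
vertex $o\in W$ and a set $W_1\subseteq W$ of at least $2^{-13}n$ vertices,
all within distance $\ell$ of $o$ in $G[W]$. We start with $B'=\{o\}$ and
$L=\emptyset$, and perform the following round as long as $|L|<2^{-20}q^2$.

By \eqref{eq:count} and \eqref{eq:large}, the number of vertices with more
than $D/2$ labels in $L$ is at most
\[
\frac{2\cdot2^{-20}q^2\cdot q^2/4}{q/128}=2^{-14}n.
\]
Deleting these from $W_1$ leaves a set $W_2$ of at least $2^{-14}n$
vertices. Proposition~\ref{prop:core}, now with $\delta=2^{-14}$ and $j=3$,
gives a vertex $o'\in W_2$ and a set $W_3\subseteq W_2$ of at least
$2^{-42}n^{19/27}$ vertices, all within distance three of $o'$ in $G[W_2]$.

We select $\ell$ vertices of $W_3$ in turn, each time adding the labels of
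the selected vertex to $L$. Before each selection, at most $\ell D$ labels
have been added in the current round. By \eqref{eq:count} and
\eqref{eq:large}, the number of vertices with more than $D/4$ labels among
these is at most $4\ell t\leq\ell q^2<|W_3|$. Every vertex of $W_3$ has at
most $D/2$ labels from earlier rounds. So we can always select a vertex that
brings at least $D/4$ new labels.

To finish the round, we add to $B'$ a path of length at most $\ell$ from $o$
to $o'$, and paths of length at most three from $o'$ to the selected
vertices, all inside $W$. The set $B'$ remains connected and gains at most
$4\ell$ vertices, while $L$ gains at least $\ell D/4$ labels. The procedure
thus ends after some number $k\geq1$ of rounds, with
$|B'|\leq1+4\ell k\leq5\ell k$ and $|L|\geq k\ell D/4$. This proves
\eqref{eq:second}.

\emph{The minor.}
Using the claim repeatedly, we remove disjoint connected sets
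$B'_1,\dotsc,B'_{p'}$ from $S$ until fewer than $n/16$ vertices are left.
Together these sets have at least $n/16$ vertices. Let $H$ be the minor on
$p+p'$ vertices obtained by contracting each $B_a$ and each $B'_b$ and
deleting all other vertices. Each label $a$ occurring on $B'_b$ gives an
edge between $B_a$ and $B'_b$. The first inequality in \eqref{eq:second}
yields $|E(H)|\geq2^{-20}q^2p'$. The second, with \eqref{eq:large} and
\eqref{eq:first}, yields
\[
|E(H)|\geq\frac{Dn}{320}\geq\frac{q^4}{40960}\geq\frac{q^2p}{5120}
\geq2^{-20}q^2p.
\]
Averaging these two bounds completes the proof.
\end{proof}

\subsection{The least Carath\'eodory number of a dual cone}

We can now determine the order of the least Carath\'eodory number among the
dual cones of all sparse spectrahedral cones of order $n$. No attempt is
made to optimize the constant in the lower bound.

\begin{theorem}\label{thm:dual}
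There is an absolute constant $c>0$ such that every graph $G$ on $n$
vertices satisfies
\[
\kappa^*(G)\geq c\,n^{2/3}.
\]
On the other hand, for every $n$, there is a graph $G$ on $n$ vertices with
\[
\kappa^*(G)\leq(2+o(1))\,n^{2/3},
\]
where $o(1)$ tends to zero as $n\to\infty$.
\end{theorem}

\begin{proof}
Among the nonempty induced subgraphs of $G$, let $G'$ minimize the ratio
$\kappa^*(G')/|V(G')|^{2/3}$. We denote the minimum by $\mu>0$ and put
$n'=|V(G')|$. For $A\subseteq V(G')$, minimality and
Corollary~\ref{cor:dual}(i) give
\[
\mu\,\varphi(A)\leq\sum_{C\text{ component of }A}\kappa^*(G[C])
\leq\kappa^*(G')=\mu\,(n')^{2/3}.
\]
So $G'$ satisfies \eqref{eq:critical} with $n'$ in place of $n$. If
$n'\geq n_0$, then Proposition~\ref{prop:minor} and
Corollary~\ref{cor:dual}(ii) give $\mu\geq2^{-21}$. If $n'<n_0$, then
$\kappa^*(G')\geq1$ gives $\mu\geq n_0^{-2/3}$. Since
$\kappa^*(G)\geq\mu n^{2/3}$, the lower bound holds with
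$c=\min\{2^{-21},n_0^{-2/3}\}$.

For the upper bound, let $s$ be the least prime with $s\geq n^{1/3}$. By the
prime number theorem, $s=(1+o(1))n^{1/3}$. The graph $G_s$ has more than $n$
vertices, and we let $G$ be any of its induced subgraphs on $n$ vertices.
Proposition~\ref{prop:formula} and the first inequality in \eqref{eq:plane}
give
\[
\kappa^*(G)\leq\kappa^*(G_s)<2(s^2+s+1)=(2+o(1))\,n^{2/3}.\qedhere
\]
\end{proof}

\end{document}
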